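# The Minimax Regret of Bandits with Delayed Conversions, for Every Delay Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online advertising, a sale may be reported long after the ad that caused it, and until then it looks like a failure. Vernade, Cappé and Perchet (2017) modelled this as a $K$-armed bandit and found the asymptotic regret when the delay distribution is known. We determine the finite-horizon minimax regret of their model, up to a universal constant, for every $K$, every horizon $T$ and every delay distribution, censored or not. The lower bound applies to policies that know the distribution and the horizon. It is matched by a single policy that knows only $K$. Besides the cost of estimating the conversion rates, the answer contains the cost of narrowing down the arms in up to $\log^* K$ successive stages. For a constant delay $d$, regret $O(\sqrt{KT}+d)$ is therefore impossible: the best guarantee of the form $O(\sqrt{KT}+f(d))$ has $f(d)=\Theta(d\log^* d)$. For geometric delays there is no additive term at all.

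## 1 INTRODUCTION

An advertiser chooses thousands of ads before learning whether the first of them led to a sale, or *conversion*. In the data of Chapelle [4], more than a tenth of the conversions took over two weeks. Failures are never reported, so a late conversion cannot be told from one that will not happen.

Vernade, Cappé and Perchet [14] turned these observations into a stochastic bandit model. Assuming a known delay distribution, they proved Lai–Robbins lower bounds and gave index policies that come close to them. In that limit, the delays matter only through the probability that a conversion is eventually seen. A campaign may, however, last no longer than the delays, and then the whole distribution matters. The finite-time bounds of [14] have a remainder that is linear in the censoring window. Its authors also expected, without proof, that not knowing the distribution would cost nothing.

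We show how far the worst-case guarantees in this model can be improved. In Section 2 we define an explicit quantity $M$, which is the sum of an estimation term and a search term. Our main result is that the minimax regret is within a universal constant factor of $M$, whether or not the delay distribution is known. Section 3 compares this with earlier work.

In Section 4 we prove the lower bound. Its main ingredient is a limit on how fast a policy can concentrate its pulls on the best arm while its feedback is still arriving.

Section 5 introduces scores that compare arms without using the delay distribution, and Section 6 builds the matching policy from them. In Section 7 we evaluate $M$ for constant and for geometric delays.

## 2 A MINIMAX PROBLEM FOR DELAYED CONVERSIONS

### 2.1 MODEL AND REGRET

There are $K\ge2$ arms with conversion rates $\theta\in[0,1]^K$ and gaps $\Delta_k=\max_j\theta_j-\theta_k$. In round $s$ the learner pulls an arm $A_s$. This triggers a conversion indicator $C_s\sim\mathrm{Bernoulli}(\theta_{A_s})$ and a delay $D_s\in\mathbb N\cup\{\infty\}$. Given $A_s$, these are independent of each other and of all earlier variables. The delay has CDF $\tau_j=\mathbb P(D_s\le j)$, which is common to all arms and not identically zero.

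At the end of round $t$ the learner sees $C_s\mathbf 1\{D_s\le t-s\}$ for every $s\le t$. We write $\mathcal H_t$ for the history, including the learner's random seed. Censoring after $m$ steps is the special case where $\tau_j=\tau_m$ for all $j\ge m$.

For summable weights $w_1\ge w_2\ge\dots\ge0$, define
$$L_w=\sum_{s\ge1}w_s\,\mathbb E[\Delta_{A_s}],\qquad W(t)=\sum_{s=1}^t w_s .$$
The weights $w_s=\tau_{T-s}\mathbf 1\{s\le T\}$ give the regret $L(T)$ of [14], which counts the conversions received by time $T$. The weights $\mathbf 1\{s\le T\}$ give the usual regret $R(T)$. The *minimax regret* is $\inf\sup_\theta L_w$, where the infimum is over policies that may depend on $K$, $\tau$ and $w$.

The letter $C$ denotes universal constants, which may change from line to line. The symbol $\asymp$ means equality up to universal constant factors.

### 2.2 THE COMPLEXITY OF A DELAY DISTRIBUTION

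For $t\in\mathbb N$ and $u>0$, let
$$H(t)=\sum_{j=0}^{t-1}\tau_j,\qquad G(u)=\min\{t:H(t)\ge u\}.$$
Thus $H(t)$ is the delay-corrected count of [14] for $t$ consecutive pulls, and $G(u)$ is the time that count needs to reach $u$.

Define the tower $x_0=1$, $x_{i+1}=2^{x_i}$. Let $\log^* y=\min\{i\ge0:x_i\ge y\}$ and $\ell=\log^*K$. We use the elementary facts
$$x_{i+1}\ge\max(2x_i,x_i^2),\qquad \sum_{i\ge1}x_i^{-1}<\tfrac78,\qquad\sum_{i\ge0}x_i^{-1/2}<3,\qquad \ell+1\le K .$$
For $n\ge K$, the *search time* is
$$S(n)=\min_{0\le j\le\ell}\Big\{G(nx_j)+\sum_{i=j+1}^{\ell}G(n/x_i)\Big\}.\tag{1}$$
It describes a period of uniform sampling followed by $\ell-j$ stages on shorter and shorter lists of arms. Each stage needs far fewer observations than the one before, but it has to wait for them. Finally, set
$$M=M_0+M_1,\qquad M_0=\sup_{n\ge K}\sqrt{K/n}\;W(G(n)),\qquad M_1=W(S(K)).\tag{2}$$
We call $M_0$ the *estimation term* and $M_1$ the *search term*.

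**Lemma 1.** *The functions $W$ and $G$ are nondecreasing and subadditive. For $n\ge K$,*
$$n\le G(n)\le S(n),\qquad S(2n)\le2S(n),\qquad W(S(n))\le3\sqrt{n/K}\,M .$$

**Proof.** The increments of $W$ are nonincreasing, so $W$ is subadditive. Those of $H$ are nondecreasing and at most one. Hence $H$ is superadditive, $G$ is subadditive and $G(n)\ge n$. This gives every claim but the last.

Put $z=n/K$ and $a=\log^*z$. For $i>a$ we have $zx_{i-1}\le x_{i-1}^2\le x_i$. Let $j$ attain the minimum in $S(K)$.

If $j>a$, use the index $j-1$ in (1):
$$S(n)\le G(Kx_j)+\sum_{i=j}^\ell G(K/x_{i-1})\le S(K)+2G(K)\le3S(K).$$

If $j\le a$, use the index $0$, which gives $S(n)\le\sum_{i=0}^\ell G(n/x_i)$. For $i<a$ we have $n/x_i\ge K$, so $W(G(n/x_i))\le M_0\sqrt{z/x_i}$. The terms $i=a,a+1$ are at most $G(K)$, and each later term is at most $G(K/x_{i-1})$. So the terms with $i\ge a$ sum to at most $2S(K)$. Subadditivity gives $W(S(n))\le3\sqrt z\,M_0+2M_1$. ∎

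## 3 RELATED WORK ON DELAYS AND LIMITED ADAPTIVITY

Without delays, the minimax regret is of order $\min\{T,\sqrt{KT}\}$ [2, 3]. Joulani et al. [9] showed that delays add at most order $K\,\mathbb E[D]$ to the regret of a stochastic bandit when every outcome is eventually reported.

In the same setting, Lancewicki et al. [10] removed the factor $K$ and replaced the mean by a quantile $d(q)$. The worst-case form of this guarantee is
$$R(T)=O\Big(\min_{0<q\le1}\Big\{\sqrt{KT\log(KT)/q}+d(q)\Big\}\Big);\tag{3}$$
see Theorem 3.2 of [13], which extends it to linear bandits. Related bounds hold for Thompson sampling [15] and for adversarial delays [12]. To our knowledge, (3) is the best worst-case bound available for general delay distributions. Section 7 shows that it becomes false if the logarithm is deleted, and that it is polynomially loose for long geometric delays.

For conversions with unknown *arm-dependent* delays, Gael Manegueu et al. [5] proved that heavy tails force regret polynomially larger than $\sqrt T$. Our policy relies on the assumption of [14] that the distribution is shared.

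The iterated logarithm comes from work on limited adaptivity. Agarwal et al. [1] showed that about $\log^*K$ batches are necessary and sufficient to find the best of $K$ coins with the optimal order of tosses. Goyal and Saks [7] found a similar phenomenon in noisy computation. A policy facing a constant delay is a batched policy, so in that case the obstruction behind our search term is theirs. With a general distribution there are no batches, because some feedback can arrive in every round. Our lower bound measures exactly how much that early feedback helps.

Our policy borrows the tower of list sizes from [1] and the Poissonization bound from [14]. Trying several schedules recalls Hyperband [11], and continuing to sample poor arms at decaying rates recalls [8]. The additional difficulty is to control cumulative regret at all gap scales together, with no logarithmic loss and without knowing how long any stage should last.

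## 4 LOWER BOUND ON THE MINIMAX REGRET

Fix a policy and $\Delta\in(0,1/2)$. We use the classical instances of [3]. Under $\mathbb P_0$ all rates equal $1/2$, and under $\mathbb P_k$ the rate of arm $k$ is raised to $1/2+\Delta$. Let
$$\pi_s=\frac1K\sum_{k=1}^K\mathbb P_k(A_s=k).$$
Averaging the regret over these $K$ instances shows that
$$\pi_s\le\tfrac78\ \text{ for all }s\le t\quad\Longrightarrow\quad\sup_\theta L_w\ge\Delta\,W(t)/8.\tag{4}$$

While the likelihood ratio in favour of the best arm is below $y$, that arm is pulled with probability at most $y/K$ on average. This limits the information that can arrive, which in turn keeps the ratio small. The next lemma follows this loop along a rising barrier. Write $\varphi(y)=\log y-1+1/y$, which is positive for $y>1$.

**Lemma 2.** *Let $0=t_0<t_1<\dots<t_J$ be integers, let $1<y_1\le\dots\le y_J$, and put $y_0=0$. For every $s\le t_J$,*
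$$\pi_s\le\frac{y_J}K+\frac{4\Delta^2}K\sum_{i=1}^J\frac{y_i\,H(t_i-t_{i-1}-1)+y_{i-1}\,H(t_i-1)}{\varphi(y_i)} .$$

**Proof.** Let $\Lambda_k(t)$ be the density of $\mathbb P_k$ with respect to $\mathbb P_0$ on $\mathcal H_t$. Set $y(t)=y_i$ for $t_{i-1}\le t<t_i$. Let $\rho_k$ be the first $t<t_J$ with $\Lambda_k(t)>y(t)$, or $\infty$ if there is none.

The event $\{A_s=k,\ \rho_k\ge s\}$ belongs to $\mathcal H_{s-1}$, and on it $\Lambda_k(s-1)\le y(s-1)$. Hence, for $s\le t_J$,
$$\sum_k\mathbb P_k(A_s=k,\ \rho_k\ge s)\le y(s-1)\sum_k\mathbb P_0(A_s=k)=y(s-1).\tag{5}$$

It remains to bound the probability of crossing the barrier. Fix $i$, put $t=t_i-1$, and let $E_k=\{t_{i-1}\le\rho_k\le t\}$. Splitting $E_k$ according to the value of $\rho_k$ gives $\mathbb P_0(E_k)\le\mathbb P_k(E_k)/y_i$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge p\log(p/q)-p+q$, and the right side decreases in $q$ on $(0,p]$. Therefore
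$$\mathrm{kl}\big(\mathbb P_k(E_k),\mathbb P_0(E_k)\big)\ge\varphi(y_i)\,\mathbb P_k(E_k).\tag{6}$$

For $s\le t$, let $O_s=D_s$ if $C_s=1$ and $D_s\le t-s$, and let $O_s=\infty$ otherwise. Let $\mathcal G_u$ be generated by the seed and $O_1,\dots,O_u$. Then $\mathcal H_u\subset\mathcal G_u$ for $u\le t$. So $\rho_k\wedge t$ is a stopping time of $(\mathcal G_u)$, and $E_k\in\mathcal G_{\rho_k\wedge t}$.

Given $\mathcal G_{s-1}$, the laws of $O_s$ under $\mathbb P_k$ and $\mathbb P_0$ agree unless $A_s=k$. If $A_s=k$, their divergence is
$$\mathrm{kl}\big((\tfrac12+\Delta)\tau_{t-s},\tfrac12\tau_{t-s}\big)\le4\Delta^2\tau_{t-s},$$
by the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. We apply the chain rule up to time $\rho_k\wedge t$ and then data processing, as in [6]. Together with (6), this gives
$$\varphi(y_i)\,\mathbb P_k(E_k)\le4\Delta^2\sum_{s=1}^t\tau_{t-s}\,\mathbb P_k(A_s=k,\ \rho_k\ge s).$$
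Sum over $k$, apply (5), and separate the rounds $s>t_{i-1}$ from the others:
$$\varphi(y_i)\sum_k\mathbb P_k(E_k)\le4\Delta^2\big[y_iH(t-t_{i-1})+y_{i-1}H(t)\big].$$
Finally, (5) gives $K\pi_s\le y_J+\sum_k\mathbb P_k(\rho_k<t_J)$. Summing the crossing probabilities over $i$ completes the proof. ∎

### 4.1 THE ESTIMATION TERM

**Theorem 3.** *Every policy satisfies $\sup_\theta L_w\ge M_0/256$.*

**Proof.** Fix $n\ge K$. Apply Lemma 2 with $\Delta=\sqrt{K/n}/32$, $J=1$, $t_1=G(n)$ and $y_1=3/2$. Since $H(t_1-1)<n$ and $\varphi(3/2)>1/14$, every $s\le G(n)$ satisfies
$$\pi_s\le\frac34+\frac{84}{1024}<\frac78 .$$
Use (4) and take the supremum over $n$. ∎

### 4.2 THE SEARCH TERM

**Theorem 4.** *Every policy satisfies $\sup_\theta L_w\ge M_1/1792$. Consequently, the minimax regret is at least $M/2048$.*

**Proof.** Write $S=S(K)$. If $G(K)\ge S/7$, then $M_1\le7M_0$ and Theorem 3 suffices. Assume therefore that $G(K)<S/7$, and put $t^*=\lceil S/7\rceil$.

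Let $j$ be the least index with $G(Kx_j)\ge t^*$. Then $1\le j\le\ell$, because $G(Kx_\ell)\ge S$. By (1),
$$S\le G(Kx_{j-1})+\sum_{a=j}^\ell G(K/x_a).$$
Every term on the right is less than $S/7$. Set aside the first term and the terms $a=j,\,j+1,\,\ell-1,\,\ell$. Since $G(K/x_a)$ is nonincreasing in $a$, the remaining terms give
$$\sum_{i\ge1:\ j+2i\le\ell-2}G(K/x_{j+2i})\ge\frac12\cdot\frac{2S}7 .$$
The left side is an integer, so it is at least $t^*$.

Define
$$y_i=x_{j+2i},\qquad t_i=\min\{t^*,\,t_{i-1}+G(K/y_i)\},$$
and let $J$ be the first index with $t_J=t^*$. We have just shown that $j+2J\le\ell-2$, so $y_J\le x_{\ell-2}\le K/2$. By construction,
$$H(t_i-t_{i-1}-1)<K/y_i,\qquad H(t_i-1)<Kx_j .$$

For $a=j+2i-2\ge1$, we have $y_{i-1}x_j\le x_a^2$. Also $y_i\ge16$, so $\varphi(y_i)\ge\frac12\log y_i\ge x_{a+1}/3$. Lemma 2 now gives, for $s\le t^*$,
$$\pi_s\le\frac12+12\Delta^2\sum_{a\ge1}\frac{1+x_a^2}{x_{a+1}}\le\frac12+28\Delta^2 .$$
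With $\Delta=1/32$, (4) yields $\sup_\theta L_w\ge W(t^*)/256\ge W(S)/1792$. Combining this with Theorem 3 proves the last claim. ∎

**Remark 5.** Both theorems remain true if failures are also reported after their delay. In Lemma 2, let $O_s$ reveal $(C_s,D_s)$ whenever $D_s\le t-s$. The divergence per pull becomes $\tau_{t-s}\,\mathrm{kl}(\frac12+\Delta,\frac12)$, which is still at most $4\Delta^2\tau_{t-s}$.

## 5 DELAY-AGNOSTIC SCORES AND CONCENTRATION

Arms sampled at the same rate over the same rounds have the same expected delay-corrected count. They can therefore be compared without computing it.

**Tests.** A *token* is a numbered object that carries an arm. Several tokens may carry the same arm. A *test* is specified in advance by an interval $I$ of rounds, a residue class modulo some $q$, a capacity $c\ge1$, a set of at most $c$ tokens, and a reference arm.

The test has slots $0,\dots,c$. The tokens occupy slots $1,2,\dots$ in order of their numbers. Slot $0$ and any unused slots hold the reference arm. In each round of $I$ that lies in the residue class, the learner draws a slot uniformly and pulls its arm.

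At the end of $I$, the *score* $Z_v$ of slot $v$ is the square root of the number of conversions observed from its pulls in this test. We identify a token with its slot.

**Concentration bound.** For the analysis, number the arms so that $\theta_1\ge\dots\ge\theta_K$, and put
$$g_k=\sqrt{\theta_1}-\sqrt{\theta_k}\in[0,1].$$
Then $\Delta_k\le2g_k$. We write $g(v)$ for the value of $g$ at the arm of a token or slot $v$. The *noise level* of a test is
$$\sigma=\sqrt{2qc/H(|I|)} .$$

**Lemma 6.** *Let $u,v$ be slots with $\delta=g(v)-g(u)\ge0$, and let $b\ge1$. Then*
$$\mathbb P(Z_u<Z_v-b)\le2e^{-b^2/4},\qquad\mathbb P(Z_v\ge Z_u-b)\le3\exp\Big(-\frac{\delta^2}{(4b\sigma)^2}\Big).$$

The proof is in Appendix A. The first bound does not involve $\tau$. A test that is too short is thus uninformative, but it is still unlikely to reject a good arm.

## 6 ALGORITHM

Let $N$ be the power of two in $[4K,8K)$, and let $F$ be the power of two in $[N^{1/5},2N^{1/5})$. Let $h$ be the least index with $x_h^{10}\ge N$, so that $1\le h\le\ell$. Define capacities $c_i=N/x_i^{10}$ for $i<h$, and $c_h=1$.

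Epoch $r=0,1,\dots$ consists of three periods of $B_r=2^rN$ rounds each. Rounds are numbered from $1$ within each period. Epoch $r$ has a *leader* $a_r$, with $a_0$ arbitrary. The leader is the reference arm of all tests in the epoch, and it is pulled in every round not given to a test.

The next leader $a_{r+1}$ is chosen by *tournament* $r$, which runs during epochs $0,\dots,r$. Each tournament starts with its own $N$ tokens, whose arms are independent and uniform.

A *schedule* for epoch $r$ is a sequence $(\lambda_1,\dots,\lambda_{h-1})$ such that each $\lambda_i$ is a nonnegative multiple of $B_r/x_i$ and $\sum_i\lambda_i\le B_r$.

---

**Algorithm 1: DelayedTournament, epoch $r$.**

1. **Qualifiers (first period).** For each $j\ge0$, test the remaining tokens of tournament $r+j$ over the whole period, with capacity $N$, on the rounds congruent to $2^j$ modulo $2^{j+1}$. Remove from that tournament each token $v$ with $Z_v<Z_0-(j+6)$.

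2. **Heats (second period).** Let $Q_0$ be the remaining tokens of tournament $r$, with the scores they have just received. For all schedules in parallel, and for $i=1,\dots,h$:
   - Let $Q_i$ be the $c_i$ tokens of $Q_{i-1}$ with the highest current scores, or all of them if there are fewer. Break ties by token number.
   - If $i<h$ and $\lambda_i>0$, test $Q_i$ with capacity $c_i$ and modulus $x_i^3$ on the interval $(\lambda_1+\dots+\lambda_{i-1},\ \lambda_1+\dots+\lambda_i]$. The new scores replace the old ones.

   The token in $Q_h$, if there is one, is a *finalist*.

3. **Final (third period).** Test the set of finalists over the whole period, with capacity $F$ and modulus $F$. If the best score of a finalist is at least $Z_0-6$, its arm becomes $a_{r+1}$. Otherwise, or if there is no finalist, $a_{r+1}=a_r$.

---

**The tests fit together.** A qualifier with $2^j>B_r$ has no rounds and removes nothing, so only finitely many tournaments are active at a time.

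Schedules that agree on $\lambda_1,\dots,\lambda_i$ share their test at level $i$. The number of tests at that level is at most $\prod_{l=1}^i(x_l+1)\le x_i^2-1$, where the inequality follows by induction from $x_i^2\le x_{i+1}$. The moduli $x_i^3$, for $i<h$, divide one another and divide $B_r$. Since $\sum_{i\ge1}x_i^2/x_i^3<1$, we can fix disjoint residue classes for all these tests, level by level.

There are at most $x_{h-1}^2\le F$ schedules, so the final has room for all finalists.

**Finite-time analysis of DelayedTournament.**

**Theorem 7.** *There is a universal constant $C$ such that, for every $K$, $\tau$, $w$ and $\theta$, Algorithm 1 satisfies $L_w\le CM$.*

**Proof.** The argument has three steps, which are carried out in Appendix B.

1. A single round is never charged for the worst arm on a list. Because tokens are drawn with replacement, the $k$-th best arm occupies on average at most a fraction $1/k$ of any list's capacity. This lets us sum errors over all epochs and gap scales without a logarithmic loss.

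2. With probability above $0.98$, a token carrying the best arm passes every qualifier. One schedule then follows the minimizer in (1) and produces a good finalist. The final turns this into a contracting recursion for the leader's expected gap.

3. The other schedules may select poor arms. However, all their tokens have passed a qualifier, and level $i$ receives at most a fraction $1/x_i$ of the period. Their total cost is again $O(M)$. ∎

**Corollary 8.** *The minimax regret is $\asymp M$, whether or not $\tau$ and $w$ are known. If the rates are known to lie in $[0,p]$, it is $\asymp p\,M'$, where $M'$ is (2) computed for the CDF $p\tau$ and the same weights. Algorithm 1 attains this rate without knowing $p$.*

**Proof.** The first claim combines Theorems 4 and 7. For the second, the pairs $(\theta,\tau)$ and $(\theta/p,p\tau)$ generate observations with the same law, and their gaps differ by the factor $p$. ∎

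This confirms the expectation of [14] in the minimax sense: knowing the delay distribution is worth at most a constant factor. By Remark 5, the same is true of being told about failures after their delay.

## 7 EXAMPLES

**Constant delays.** Suppose that a conversion is reported after exactly $d$ rounds with probability $p$, and is lost otherwise.

**Corollary 9.** *If $\tau_j=p\,\mathbf 1\{j\ge d\}$, the minimax value of $R(T)$ is*
$$\asymp\ \min\Big\{T,\ \sqrt{KT/p}+d\,\big(1+[\log^*K-\log^*(pd/K)]_+\big)\Big\}.$$

**Proof.** Here $G(u)=d+\lceil u/p\rceil$ and $W(t)=\min(t,T)$. Put $K'=K/p$. Then
$$M_0\asymp\sup_{z\ge1}z^{-1/2}\min\{T,\,d+K'z\}\asymp\min\{T,\,d+\sqrt{K'T}\}.$$

Let $j_0=\min\{\ell,\log^*(d/K')\}$ and $\bar d=d(1+\ell-j_0)$. The $j$-th candidate in the definition of $S(K)$ is at least $d(\ell-j+1)+K'x_j$, and exceeds this by at most $2K'$.

Taking $j=\max(j_0-1,0)$ gives $K'x_j\le\max(K',d)$, so $S(K)\le3(\bar d+K')$. Conversely, every candidate is at least $\bar d$. This is clear for $j\le j_0$. For $j>j_0$ it follows from $K'x_j\ge2^{j-j_0}d\ge(j-j_0)d$.

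Since $\min(T,K')\le\sqrt{K'T}$, the formula follows. ∎

For $p=1$ this is the ordinary Bernoulli bandit with delay $d$. The result extends to rewards in $[0,1]$: replace each reward, on arrival, by a Bernoulli variable with that mean.

**Corollary 10.** *With rewards in $[0,1]$ and constant delay $d\ge2$, the minimax regret is at most $C(\sqrt{KT}+d\log^*d)$. If a bound $O(\sqrt{KT}+f(d))$ holds uniformly in $K$, $T$ and $d$, then $f(d)=\Omega(d\log^*d)$.*

**Proof.** If $d\ge\sqrt K$, then $\ell\le1+\log^*d$. Otherwise $d(1+\ell)\le CK$, and $\min(T,K)\le\sqrt{KT}$. Corollary 9 gives the upper bound in both cases.

For the converse, take $K=d$ and $T=d\log^*d$. The minimax regret is then $\asymp T$, whereas $\sqrt{KT}=T/\sqrt{\log^*d}=o(T)$. ∎

So the search term cannot be dropped. We always have $M_1\le(\ell+1)M_0$, because $S(K)\le(\ell+1)G(K)$. This ratio is attained up to a constant at $p=1$, $d=K\ell$, $T=K\ell^2$.

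**Geometric delays.** The next result covers the geometric delays used in [14], with or without censoring, and also Pareto delays of infinite mean.

**Corollary 11.** *Suppose $\mathbb P(D=j)$ is nonincreasing in $j\in\mathbb N$, and put $\bar\tau=\tau_{T-1}$. The minimax values of $L(T)$ and $R(T)$ are, respectively,*
$$\asymp\min\{\bar\tau T,\sqrt{K\bar\tau T}\}\qquad\text{and}\qquad\asymp\min\{T,\sqrt{KT/\bar\tau}\}.$$

**Proof.** For $j<T$ we have $\tau_j\ge\bar\tau(j+1)/T$. So $H(t)\ge\bar\tau t^2/(2T)$ for $t\le T$, and $H(T)\asymp\bar\tau T$. It follows that $\min\{T,G(u)\}\le1+\sqrt{2Tu/\bar\tau}$. The index $0$ in (1) then gives, for $n\ge K$,
$$\sqrt{K/n}\,\min\{T,S(n)\}\le K+3\sqrt{2KT/\bar\tau}.$$
For $R(T)$, both $M_0$ and $M_1$ are bounded by this quantity and by $T$, which proves the upper bound. The weights of $L(T)$ are at most $\bar\tau$ times those of $R(T)$.

For the lower bounds, take $n=\max\{K,H(T)\}$. Then $G(n)\ge T$, so $M_0\ge W(T)\min\{1,\sqrt{K/H(T)}\}$. ∎

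No additive term in the mean delay or the censoring window is needed. For uncensored geometric delays of mean $T\ge K$, the minimax regret is $\asymp\sqrt{KT}$, while the bound (3) is at least of order $K^{1/3}T^{2/3}$.

## 8 CONCLUSION

Formula (2) gives the minimax regret of bandits with delayed conversions up to a universal constant, and one policy attains it for all delay distributions and horizons. The search term exceeds the estimation term by at most a factor $1+\log^*K$. This factor is small for any realistic $K$, but it is unbounded and necessary.

Our constants are large, and the policy was designed to establish the rate rather than for practical use. It remains open whether a simple index or sampling rule attains (2), and whether it can do so while also matching the asymptotic lower bounds of [14].

## Appendix A. Concentration of the scores

We prove Lemma 6. Let $X$ be a sum of independent Bernoulli variables with total mean $\nu$. As in [14], we use $\mathbb Ee^{\lambda X}\le\exp(\nu(e^\lambda-1))$. Chernoff's method then bounds the upper tail at $x\ge\nu$, and the lower tail at $x\le\nu$, by $\exp(-[x\log(x/\nu)-x+\nu])$.

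Since $x\log(x/\nu)\ge2x(1-\sqrt{\nu/x})$, the bracket is at least $(\sqrt x-\sqrt\nu)^2$. So, for $y\ge0$,
$$\mathbb P(\sqrt X\ge\sqrt\nu+y)\le e^{-y^2},\qquad\mathbb P(\sqrt X\le\sqrt\nu-y)\le e^{-y^2}.\tag{7}$$
These bounds are trivial when $\nu=0$.

Let $t$ be the last round of $I$, and put $\tilde N=(c+1)^{-1}\sum_s\tau_{t-s}$, where the sum is over the rounds of the test. The count of a slot holding arm $k$ is a sum of independent Bernoulli variables with total mean $\theta_k\tilde N$.

Because $\tau$ is monotone with values in $[0,1]$, the sums of $\tau_{t-s}$ over the $q$ residue classes in $I$ differ by at most one. Their average is $H(|I|)/q$. Thus
$$\tilde N\ge\frac{H(|I|)/q-1}{c+1}\ge\sigma^{-2}-1.\tag{8}$$

By (7) and a union bound,
$$\mathbb P\Big(Z_v-Z_u\ge y-\delta\sqrt{\tilde N}\Big)\le2e^{-y^2/4}\qquad(y\ge0).$$
Taking $y=b$ proves the first claim.

If $\delta\sqrt{\tilde N}>2b$, taking $y=\delta\sqrt{\tilde N}-b$ gives
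$$\mathbb P(Z_v\ge Z_u-b)\le2\exp\big(-\delta^2\tilde N/(16b^2)\big).$$
Otherwise the right side exceeds one, so the inequality holds anyway. The second claim follows from (8), $\delta\le1$ and $2e^{1/16}<3$. ∎

## Appendix B. Analysis of DelayedTournament

Realize $C_s$ as $\mathbf 1\{U_s\le\theta_{A_s}\}$, with $U_s$ uniform on $[0,1]$. Attach to each round its variables $U_s$ and $D_s$ and its slot draw.

Rounds are allotted to tests deterministically, and no round serves two tests. The scores of a test depend only on the arms in its slots and on the variables of its own rounds. Lemma 6 therefore applies to each test conditionally on all token arms and on the variables of all other rounds. By induction, the leaders $a_0,\dots,a_r$ depend only on the tokens and rounds of tournaments $0,\dots,r-1$.

### B.1 The scale of an epoch

Let $r_0$ be the least $r$ with $B_r\ge8S(K)$. Since $B_0<8K\le8S(K)$, we have $r_0\ge1$ and $B_{r_0}<16S(K)$.

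For $r\ge r_0$, let $n_r$ be the largest of $K,2K,4K,\dots$ such that $8S(n_r)\le B_r$. Put
$$\varepsilon_r=\sqrt{K/n_r},\qquad V_r=W(B_r).$$
Lemma 1 gives $n_{r+1}\ge2n_r$ and $B_r<16S(n_r)$. It follows that
$$H(B_r)\ge n_r,\quad\ \varepsilon_{r+1}\le\frac{\varepsilon_r}{\sqrt2},\quad\ V_{r+1}\le2V_r,\quad\ V_r\le\frac{48M}{\varepsilon_r},\quad\ V_{r_0}\le16M.\tag{9}$$
From $H(B_r)\ge n_r$ and $N<8K$, the noise levels in epoch $r$ satisfy
$$\sigma\le6\cdot2^{j/2}\varepsilon_r\ \text{ for qualifier }j,\qquad\sigma\le8N^{-3/10}\varepsilon_r\ \text{ for the final.}\tag{10}$$

### B.2 Summing errors over epochs

All errors will be bounded in terms of
$$\Phi_r(z,\kappa)=\sum_{k=1}^Kg_k\min\Big\{\frac1k,\ \frac zK\exp\Big(-\frac{g_k^2}{(\kappa\varepsilon_r)^2}\Big)\Big\}\qquad(z\ge1,\ \kappa>0),$$
which is nondecreasing in both arguments.

**Lemma 12.** $\displaystyle\sum_{r\ge r_0}V_r\,\Phi_r(z,\kappa)\le C\kappa(1+\log z)^{3/2}M.$

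**Proof.** Let $p_k=\min\{1/k,z/K\}$. Then $p_k\ge1/K$ and $\sum_kp_k\le2+\log z$.

Fix $k$ with $g_k>0$, and put $y_r=g_k/(\kappa\varepsilon_r)$. By (9), the contribution of arm $k$ is at most
$$48\kappa M\,p_k\sum_{r\ge r_0}y_r\min\{1,ze^{-y_r^2}\},$$
and $y_{r+1}\ge\sqrt2\,y_r$. Let $Y=\sqrt{2(1+\log z)}$. The terms with $y_r\le Y$ sum to at most $4Y$. Each remaining term is at most $y_re^{-y_r^2/2}\le1/y_r$, so these sum to at most $4/Y$. Summing over $k$ proves the lemma. ∎

A *list* of a tournament is either the set of its tokens that remain after a specified qualifier, with capacity $N$, or the set $Q_i$ of a specified schedule, with capacity $c_i$.

**Lemma 13.** *In a list of capacity $c$, the expected number of tokens carrying arm $k$ is at most $c/k$.*

**Proof.** Fix a token $v$, the arms of all other tokens, and the variables of all rounds. The leaders used by the tournament do not depend on the arm of $v$. Suppose that $v$ reaches the list when it carries arm $k$, and give it instead an arm $k'<k$.

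We claim that all the lists leading up to the given one are unchanged. Indeed, if a test has the same tokens as before, then the other slots receive the same scores, and $v$ receives a score at least as large. Since $v$ was retained before, the same set is retained again. The claim follows by induction.

The arm of $v$ is uniform and independent of everything we fixed. So the probability that $v$ is on the list and carries arm $k$ is nonincreasing in $k$. Summing over $v$, the expected counts form a nonincreasing sequence with total at most $c$. ∎

Consider a test, a slot $u$ chosen before the test starts, and parameters $b\ge1$ and $\gamma\in(0,1]$. Call a token $v$ *lucky* if it takes the test and
$$g(v)>(1+\gamma)g(u),\qquad Z_v\ge Z_u-b .$$

**Lemma 14.** *Suppose the test has noise level at most $\kappa\varepsilon_r$. For every list $Q$ of capacity $c$ in the same tournament,*
$$\mathbb E\Big[\frac1c\sum_{v\in Q}g(v)\,\mathbf 1\{v\text{ is lucky}\}\Big]\le3\,\Phi_r\Big(\frac Nc,\frac{8b\kappa}\gamma\Big).$$

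**Proof.** The inequality $g(v)>(1+\gamma)g(u)$ implies $g(v)-g(u)\ge\gamma g(v)/2$. On average, $N/K$ tokens of the tournament carry arm $k$. By Lemma 6, the expected number of lucky tokens carrying arm $k$ is at most
$$\frac{3N}K\exp\Big(-\frac{\gamma^2g_k^2}{(8b\kappa\varepsilon_r)^2}\Big).$$
By Lemma 13, the expected number of such tokens in $Q$ is also at most $c/k$. Multiply the smaller bound by $g_k/c$ and sum over $k$. ∎

### B.3 The leaders

Let $\Gamma_r=\mathbb E[g_{a_r}]$. We prove that
$$\sum_{r\ge r_0}V_r\Gamma_r\le CM.\tag{11}$$

**The best arm qualifies.** Fix $r\ge r_0$. Let $\mathcal E$ be the event that some token of tournament $r$ carries arm $1$ and that the first such token passes all its qualifiers. By the first bound of Lemma 6,
$$\mathbb P(\mathcal E^c\mid\text{tournaments }0,\dots,r-1)\le\Big(1-\frac1K\Big)^N+\sum_{j\ge0}2e^{-(j+6)^2/4}<0.02.\tag{12}$$

**A good schedule.** Let $j$ attain the minimum in $S(n_r)$, and put $i_0=\min\{\max(j,1),h\}$. Set $\lambda_i=0$ for $i<i_0$. For $i_0\le i<h$, let $\lambda_i$ be the least multiple of $B_r/x_i$ that is at least $G(n_r/x_i)$. This is a schedule, since $G(n_r/x_j)\le G(n_rx_j)$ and hence
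$$\sum_i\lambda_i\le S(n_r)+B_r\sum_{i\ge1}x_i^{-1}\le B_r .$$

We have $H(B_r)\ge n_rx_j$ and $x_j\ge x_{i_0}/2$. So the last qualifier of tournament $r$ has noise level at most $8x_{i_0}^{-1/2}\varepsilon_r$. For $i_0\le i<h$, the test at level $i$ has
$$\sigma^2\le\frac{2x_i^3\cdot Nx_i^{-10}}{n_r/x_i}\le16\,x_i^{-6}\varepsilon_r^2 .$$

**Its finalist.** Suppose that $Q'$ consists of the $c$ best-scoring tokens of a set $Q$, or of all of $Q$ if it has fewer. For $u\in Q$, and with luck defined using $b=1$,
$$\min_{v\in Q'}g(v)\le(1+\gamma)g(u)+\frac1c\sum_{v\in Q'}g(v)\,\mathbf 1\{v\text{ is lucky}\}.\tag{13}$$
This is clear if $u\in Q'$. Otherwise $Q'$ has exactly $c$ tokens, all with $Z_v\ge Z_u$, and (13) follows by averaging over them.

On $\mathcal E$, the good schedule has a finalist $f$. We apply (13) along this schedule.

- For the passage from $Q_0$ to $Q_{i_0}$, use the scores of the last qualifier. Take $\gamma=1$, and let $u$ be the first token carrying arm $1$, so that $g(u)=0$.
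- For the passage from $Q_i$ to $Q_{i+1}$, with $i_0\le i<h$, take $\gamma=1/x_i$ and let $u$ minimize $g$ in $Q_i$.

If the required token is absent from a test, set $u=0$. This happens only outside $\mathcal E$. In every case $u$ is determined before the test starts.

We have $\prod_{i\ge1}(1+1/x_i)<3$ and $N/c_i\le x_i^{10}$. Lemma 14 therefore gives
$$\mathbb E[g(f)\mathbf 1_{\mathcal E}]\le9\sum_{i\ge1}\Big[\Phi_r\big(x_i^{10},64x_i^{-1/2}\big)+\Phi_r\big(x_{i+1}^{10},32x_i^{-2}\big)\Big].\tag{14}$$
We have summed over all $i$ so that the bound does not involve $i_0$, which may vary with $r$.

**The final.** Let $u=f$ on $\mathcal E$, and let $u=0$ otherwise. Define luck in the final using $b=6$ and $\gamma=1$. Then
$$g_{a_{r+1}}\le2g(u)+\sum_{v\text{ lucky}}g(v)+g_{a_r}\mathbf 1\{\mathcal E,\ g(f)<g_{a_r},\ Z_f<Z_0-6\}.$$
To see this, note that a finalist who becomes leader has score at least $Z_u-6$. It is therefore lucky or has $g\le2g(u)$. If the leader is kept outside $\mathcal E$, then $g_{a_r}=g(u)$. If it is kept on $\mathcal E$, then $Z_f<Z_0-6$, so either $g_{a_r}\le g(f)$ or the last indicator equals one.

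Now take expectations. By Lemma 6, the last term contributes at most $2e^{-9}\Gamma_r$. By (12), $2\,\mathbb E[g(u)\mathbf 1_{\mathcal E^c}]\le0.04\,\Gamma_r$. For the lucky finalists, apply Lemma 14 and (10) to each of the at most $F$ lists $Q_h$. We obtain
$$\Gamma_{r+1}\le\tfrac14\Gamma_r+\eta_r,\qquad\eta_r=2\,\mathbb E[g(f)\mathbf 1_{\mathcal E}]+3F\,\Phi_r\big(N,CN^{-3/10}\big).$$

By (14), Lemma 12 and $\log x_{i+1}\le x_i$,
$$\sum_{r\ge r_0}V_r\eta_r\le CM\Big[\sum_{i\ge1}\frac{(1+\log x_i)^{3/2}}{x_i^{1/2}}+\sum_{i\ge1}\frac{x_i^{3/2}}{x_i^2}+\frac{(1+\log N)^{3/2}}{N^{1/10}}\Big]\le CM .$$
By (9), $V_{r+1}\Gamma_{r+1}\le\frac12V_r\Gamma_r+2V_r\eta_r$ and $V_{r_0}\Gamma_{r_0}\le16M$. Iterating this recursion and summing proves (11).

### B.4 The regret

Epochs $0,\dots,r_0$ contain fewer than $6B_{r_0}$ rounds, so they cost at most $6V_{r_0}\le96M$.

Fix $r>r_0$. Every round $s$ of epoch $r$ has $s>3(B_r-N)\ge B_r$, so $w_s\le V_r/B_r$. A round outside the tests has $\mathbb E[g_{A_s}]=\Gamma_r$. A round in a test with capacity $c$ and token set $Q$ has
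$$\mathbb E[g_{A_s}]\le\Gamma_r+\mathbb E\Big[\frac1c\sum_{v\in Q}g(v)\Big].$$

Every token of $Q$ has passed its most recent qualifier. Define luck in that qualifier with $u=0$, $\gamma=1$ and $b$ equal to its margin. Each token of $Q$ is then lucky, or has $g$ at most twice that of the qualifier's reference arm. Lemma 14 and (10) give the following bounds.

| Tests in epoch $r$ | Rounds used, at most | Bound on $\mathbb E[c^{-1}\sum_{v\in Q}g(v)]$ |
|---|---|---|
| Qualifier $j$ | $2^{-j}B_r$ | $2\Gamma_{r-1}+3\Phi_{r-1}\big(1,\,C(j+7)2^{j/2}\big)$ |
| Heats at level $i$ | $B_r/x_i$ in total | $2\Gamma_r+3\Phi_r(x_i^{10},C)$ |
| Final | $B_r/F$ | $2\Gamma_r+3\Phi_r(N,C)$ |

The first row uses qualifier $j+1$ of epoch $r-1$. The other two use qualifier $0$ of epoch $r$. For the final, we sum over the at most $F$ lists $Q_h$ and divide by the capacity $F$.

Multiply these bounds by the numbers of rounds and by $V_r/B_r$, and sum over $r$. Using $\Delta_k\le2g_k$, $V_r\le2V_{r-1}$, (11) and Lemma 12, we get
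$$L_w\le CM\Big[1+\sum_{j\ge0}\frac{j+7}{2^{j/2}}+\sum_{i\ge1}\frac{(1+\log x_i)^{3/2}}{x_i}+\frac{(1+\log N)^{3/2}}{N^{1/5}}\Big].$$
The bracket is bounded by a universal constant, which proves Theorem 7. ∎
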